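\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vf}{\mathbf{v}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\TV}{TV}

\title{Optimal Discretization Error Estimates for Reduced-Order Neural Operators of Any Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogates for time-dependent partial differential equations often advance a latent code with a neural ordinary differential equation. For the reduced-order neural operator model (RONOM), Dummer, Ye, and Brune bounded the discretization error by an encoder term plus $\mathcal O(\delta^{\min(4,q)})$, where $\delta$ is the time step and $q$ the order of the solver. Their estimate needs a smooth latent field, and its constant depends on high derivatives of that field. This work removes both restrictions. For a network with $\ell\ge2$ hidden layers, ReLU networks included, we bound the time term by a multiple of
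\[
\Theta_\ell(\delta)=\inf_{0\le\eta<1/2}\delta^{1+\eta}\cos(\pi\eta)^{-(\ell-2)} .
\]
The multiple depends on the product of the layer norms, but not on the latent dimension, the widths, or the depth. No deterministic solver with $1/\delta$ evaluations of the field improves this by more than a factor $\mathcal O(\min\{\sqrt\ell,\log(2/\delta)\})$. Hence the optimal error at fixed depth is exactly of order $\delta^{3/2}\log^{\ell-2}(1/\delta)$, and the optimal exponent is explicit when the depth grows. For each fixed ReLU network the solver converges with order two, and for smooth activations the order $\min(4,q)$ is recovered. The main tool is the best constant, $1/\cos(\pi\eta)$, for the positive part in the homogeneous $H^{1+\eta}$ norm.
\end{abstract}

\section{Introduction}
Control, design, and uncertainty quantification require many solutions of one time-dependent partial differential equation (PDE). Reduced-order models make this affordable by evolving a finite-dimensional state. Neural operators \cite{Kovachki} learn maps between function spaces, so that one model serves many meshes. The RONOM framework of Dummer, Ye, and Brune \cite{DYB} combines the two: it encodes an input function, advances the code with a neural ordinary differential equation (ODE), and decodes the result.

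Only a discretized version of such an operator can be evaluated. The spatial part of the resulting error has been estimated for Fourier neural operators \cite{LST}, state space neural operators \cite{Bendahi}, and latent operators on scattered data \cite{Verma}. The main theorem of \cite[Section 3.2]{DYB} also covers time, with a term $\mathcal O(\delta^{\min(4,q)})$. It assumes bounded fourth time derivatives of the latent trajectories and a solver that converges with order $q$. The later estimate of Farenga and Manzoni \cite{FM} likewise needs $C^q$ activations for order $q$. Neither applies to ReLU. Neither controls the constant by the norms of the weights, although the latent dimension in \cite{DYB} reaches $33\times33\times4$ and the wave experiment there is sensitive to the time step.

For piecewise smooth fields, Griewank et al.\ \cite{Griewank} obtain order two for the trapezoidal rule if the trajectory meets the kinks finitely often, and for a modified rule in general. These results concern one fixed field. Grohs and Voigtlaender \cite{GV} give lower bounds for quadrature in neural network approximation spaces. Limits on the expressivity of norm-constrained ReLU networks are studied in \cite{Huster,Neumayer,Depth}. The closest analytic result is due to Bourdaud and Meyer \cite{BM} and Oswald \cite{Oswald}: the map $u\mapsto u^+=\max(u,0)$ is bounded on $H^s$ for $1<s<3/2$, and $3/2$ is the threshold. This accounts for the exponent $3/2$ below. It gives neither the error at the threshold nor its dependence on depth, because an unspecified constant is lost in every layer.

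This work determines both. Put $\Theta_1(\delta):=\delta^2$ and, for $\ell\ge2$ and $0<\delta\le1$,
\begin{equation}\label{eq:Theta}
\Theta_\ell(\delta):=\inf_{0\le\eta<1/2}\ \delta^{1+\eta}\cos(\pi\eta)^{-(\ell-2)} .
\end{equation}
The contributions, collected in Theorem \ref{thm:main}, are the following.
\begin{itemize}
\item \textbf{Error estimate}: the time term in the RONOM estimate is at most a multiple of $\Theta_\ell(\delta)$, uniformly in dimension, width, and depth. The activations only need a derivative of bounded variation, and nothing is assumed about how trajectories cross kinks.
\item \textbf{Optimality}: a lower bound for all deterministic solvers based on evaluations of the field, adaptive or not, matches this estimate up to a constant at every fixed depth, and up to a logarithm at all depths simultaneously.
\item \textbf{Method}: we find the best constant in the one-dimensional Bourdaud--Meyer--Oswald inequality, and networks whose successive layers asymptotically attain it. We have not found this constant in the literature.
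\end{itemize}

\section{The reduced-order neural operator model}
This section recalls the model of \cite{DYB} and estimates its components. The new analysis concerns the flow operator in Section \ref{sec:flow}.

\subsection{Problem statement}
Let $\Omega\subset\R^d$ be bounded, and rescale the time interval to $[0,1]$. The learned operator and its discretization are
\[
\mathcal K^\dagger(u_0,t)=(D\circ\mathcal F_t\circ E)(u_0),\qquad
\widehat{\mathcal K}^\dagger(U_0,t)=(D\circ\widehat{\mathcal F}_t\circ\widehat E)(U_0),
\]
where $U_0=\{x_j,u_0(x_j)\}_j$ are samples of the input, and $\mathcal F_t(\z_0)=\z(t)$ solves
\[
\z'(t)=\vf(\z(t),t),\qquad \z(0)=\z_0\in\R^{d_z}.
\]
We want to bound $\mathcal K^\dagger-\widehat{\mathcal K}^\dagger$. Unmarked norms are Euclidean for vectors and spectral for matrices.

\subsection{Encoder and decoder}
Let $\V=\operatorname{span}\{\phi_1,\dots,\phi_{N_b}\}\subset L_2(\Omega)$ carry an inner product with positive definite Gram matrix $\mathrm L$, and let $\lambda>0$. The function $\mathcal P^\lambda_\V u_0$ minimizes $\norm{u-u_0}^2_{L_2(\Omega)}+\lambda\norm u_\V^2$ over $\V$. Replacing the integral by a sum with nodes $x_j$ and weights $w_j\ge0$ defines $\widehat{\mathcal P}^\lambda_\V U_0$. With a linear measurement map $M$ and a network $\mathcal E_\varphi$, the encoders are $E=\mathcal E_\varphi\circ M\circ\mathcal P_\V^\lambda$ and $\widehat E=\mathcal E_\varphi\circ M\circ\widehat{\mathcal P}_\V^\lambda$.

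Let $\mathrm M_\phi$ have columns $M\phi_i$, let $\widehat\Phi_{ik}=\sum_jw_j\phi_i(x_j)\phi_k(x_j)$, and let $g_i$ be the quadrature error for $(u_0-\mathcal P_\V^\lambda u_0)\phi_i$. Subtracting the two normal equations, as in \cite{DYB}, gives
\begin{equation}\label{eq:enc}
e_{\rm enc}:=\norm{M\mathcal P^\lambda_\V u_0-M\widehat{\mathcal P}^\lambda_\V U_0}
=\norm{\mathrm M_\phi(\widehat\Phi+\lambda\mathrm L)^{-1}g}.
\end{equation}
The quantity $\norm{\mathrm M_\phi}\,e_a(u_0,U_0)$ of \cite{DYB} is an upper bound for \eqref{eq:enc}; we keep the exact expression. The decoder $D$ maps into a Banach space $\U\subset L_2(\Omega)$, and only its Lipschitz continuity is used.

\subsection{Neural ODE flow operator}\label{sec:flow}
The latent field is a feedforward, possibly convolutional, network
\[
\vf=A_{\ell+1}\circ\sigma_\ell\circ A_\ell\circ\dots\circ\sigma_1\circ A_1
\]
with input $(\z,t)$ and hidden widths $m_1,\dots,m_\ell$. Each $A_k$ is affine with linear part $W_k$ and an arbitrary bias. Each $\sigma_k$ is a Lipschitz function, applied componentwise, for which
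\[
\norm{\sigma_k}_*:=|\sigma_k'(-\infty)|+\TV(\sigma_k')<\infty .
\]
This number bounds the Lipschitz constant. It equals $1$ for ReLU, leaky ReLU, the standard ELU, and softplus, it equals $2$ for $\tanh$, and it is finite for GELU and SiLU. We write $\vf\in\mathfrak N_\ell(L_v)$ if
\[
\prod_{k=1}^{\ell+1}\norm{W_k}\ \prod_{k=1}^{\ell}\norm{\sigma_k}_*\le L_v .
\]
Such a field is $L_v$-Lipschitz in $(\z,t)$.

Fix a Runge--Kutta method $(a_{jk},b_j)$ of classical order $q\ge2$ with nodes $c_j=\sum_ka_{jk}\in[0,1]$. Take any grid $0=t_0<\dots<t_K=1$ with
\begin{equation}\label{eq:step}
h_i:=t_{i+1}-t_i\le\delta\le1,\qquad \delta L_v\max_j\sum_k|a_{jk}|\le\tfrac12 .
\end{equation}
As in \cite{DYB}, $\widehat{\mathcal F}_t(\z_0)$ is the cubic Hermite interpolant of the computed values $\widehat\z_i$ and slopes $\vf(\widehat\z_i,t_i)$. Put $V(\z_0):=1+\norm{\vf(\z_0,0)}$. Throughout, $C$ denotes constants that depend only on the Runge--Kutta coefficients and on $L_v$, and $c>0$ denotes absolute constants.

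\subsubsection{Reduction to a quadrature error}
The accumulated quadrature error of a curve $f$ is
\[
Q_n(f):=\int_0^{t_n}f(t)\dint t-\sum_{i<n}h_i\sum_jb_jf(t_i+c_jh_i).
\]
Local errors are summed before norms are taken, in the manner of Spijker \cite{Spijker}.

\begin{lemma}\label{lem:RK}
The curve $x(t)=(\z(t),t)$ satisfies $\norm{x'}_\infty+\norm{x''}_\infty\le CV(\z_0)$, and
\[
\sup_{t\in[0,1]}\norm{\mathcal F_t(\z_0)-\widehat{\mathcal F}_t(\z_0)}\le C\Big(\max_n\norm{Q_n(\vf\circ x)}+V(\z_0)\delta^2\Big).
\]
\end{lemma}
\begin{proof}
With $F=(\vf,1)$ we have $x'=F(x)$, so $\norm{x''}\le L_v\norm{x'}$ almost everywhere. Gr\"onwall's inequality gives the first claim.

By \eqref{eq:step}, the stage equations $Y_j=y+h\sum_ka_{jk}F(Y_k)$ have a unique solution for $h\le\delta$, and it is $2$-Lipschitz in $y$. Thus $G_h(y):=\sum_jb_jF(Y_j)$ is $C$-Lipschitz. For the stages belonging to $y=x(t)$, set
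\[
R(t,h):=\sum_jb_j\big(F(Y_j)-F(x(t+c_jh))\big).
\]
The points $x(t+c_jh)$ satisfy the stage equations up to $Ch^2\norm{x''}_\infty$, so $\norm{R(t,h)}\le CV(\z_0)h^2$. With $\widehat x_i=(\widehat\z_i,t_i)$,
\[
x(t_n)-\widehat x_n=Q_n(x')-\sum_{i<n}h_iR(t_i,h_i)+\sum_{i<n}h_i\big(G_{h_i}(x(t_i))-G_{h_i}(\widehat x_i)\big).
\]
The discrete Gr\"onwall inequality bounds these nodal errors. The Hermite interpolants of the exact and the computed data differ by at most $C$ times the largest nodal error. The former is within $C\delta^p\norm{\z^{(p)}}_\infty$ of $\z$ for $p\in\{2,3,4\}$. The error is therefore at most
\begin{equation}\label{eq:three}
C\Big(\max_n\norm{Q_n(\vf\circ x)}+\max_i\norm{R(t_i,h_i)}+\delta^p\norm{\z^{(p)}}_\infty\Big),
\end{equation}
and $p=2$ gives the lemma.
\end{proof}

\subsubsection{Estimates for a single layer}
Let $\X$ consist of the Lipschitz curves $y\colon\R\to\R^m$ that take a single value outside $[-1,2]$. We use three seminorms, possibly infinite. The first is $\TV(y')$. For $0\le\eta<1/2$ and $I_k=[(k-1)\delta,(k+1)\delta]$, the other two are
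\[
|y|_\eta^2:=\frac1{2\pi}\int_\R|\xi|^{2\eta}\norm{\widehat{y'}(\xi)}^2\dint\xi,\qquad
[y]_\delta^2:=\delta\sum_{k\in\mathbb Z}\omega_k(y)^2,\quad
\omega_k(y):=\min_{p\text{ affine}}\sup_{I_k}\norm{y-p}.
\]
Here $\widehat f(\xi)=\int f(t)e^{-i\xi t}\dint t$. An affine map with linear part $W$ increases each seminorm by at most the factor $\norm W$. In terms of components,
\begin{equation}\label{eq:comp}
|y|_\eta^2=\sum_j|y_j|_\eta^2,\qquad [y]_\delta^2\le\sum_j[y_j]_\delta^2,\qquad
\Big(\sum_j\TV(y_j')^2\Big)^{1/2}\le\TV(y')\le\sum_j\TV(y_j').
\end{equation}
Write $\kappa:=1/\cos(\pi\eta)$ and note that $(1-2\eta)^{-1}\le\pi\kappa/2$. The next inequality is applied once per inner layer, so its exact constant matters. It is proved in Appendix \ref{app:trunc}.

\begin{theorem}[Truncation inequality]\label{thm:trunc}
Let $0\le\eta<1/2$. Every real-valued $u$ in $H^{1+\eta}(\R)$ or in $\X$ satisfies
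\[
|u^+|_\eta\le\frac{|u|_\eta}{\cos(\pi\eta)} .
\]
\end{theorem}

The first layer and the last two layers are treated separately. This yields the correct power of the logarithm.

\begin{lemma}\label{lem:layer}
For $y\in\X$ with values in $\R^m$ and $0\le\eta<1/2$:
\begin{enumerate}
\item[(i)] $\TV((y^+)')\le\sqrt m\,\TV(y')$;
\item[(ii)] $|y^+|_\eta\le C\kappa^{1/2}\TV(y')$ and $[y^+]_\delta\le C\delta^{3/2}\TV(y')$;
\item[(iii)] $[y^+]_\delta\le C\kappa^{1/2}\delta^{1+\eta}|y|_\eta$;
\item[(iv)] $\norm{Q_n(y^+)}\le C\min\{\delta^2\TV(y'),\,[y]_\delta\}$ for all $n$.
\end{enumerate}
\end{lemma}
The scalar case of (i) is known \cite{Savare,Huster}. The proof of (iii) uses quadratic variation and a quantitative form of Peetre's embedding, tools applied to composition operators in \cite{BLS}.
\begin{proof}
By \eqref{eq:comp}, it suffices to prove (i)--(iii) for scalar $u\in\X$.

(i) Let $\Delta_ru=u(\cdot+r)-2u+u(\cdot-r)$. Where $u\le0$ we have $\Delta_r(u^+)\ge0$, and where $u>0$ we have $\Delta_r(u^+)\ge\Delta_ru$. So the negative part of $\Delta_r(u^+)$ is at most that of $\Delta_ru$. Both functions have integral zero, hence $\norm{\Delta_r(u^+)}_{L_1}\le\norm{\Delta_ru}_{L_1}$. Now use $\TV(u')=\sup_{r>0}r^{-2}\norm{\Delta_ru}_{L_1}$. The interval $[-1,2]$ could be any bounded interval here.

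(ii) Put $f=u^+$. Then $|\widehat{f'}(\xi)|\le3\TV(f')\min(1,|\xi|^{-1})$, so $|f|_\eta^2\le C\TV(f')^2/(1-2\eta)$. Also, $\omega_k(f)$ is at most $\delta$ times the variation of $f'$ in the interior of $I_k$. Hence $[f]_\delta\le\delta^{1/2}\sum_k\omega_k(f)\le2\delta^{3/2}\TV(f')$. Apply (i).

(iii) Comparing $u$ with its chord on $I_k$ gives $\omega_k(u)^2\le\iint_{I_k\times I_k}|u'(t)-u'(t')|^2\dint t\dint t'$. Since $|e^{ir\xi}-1|\le2|r\xi|^\eta$,
\begin{equation}\label{eq:osc}
[u]_\delta^2\le2\delta\int_{|r|\le2\delta}\norm{u'(\cdot+r)-u'}_{L_2}^2\dint r\le C\delta^{2+2\eta}|u|_\eta^2 .
\end{equation}
Let $\I$ be piecewise linear interpolation on $\delta\mathbb Z$. For scalar or vector curves,
\begin{equation}\label{eq:interp}
\sup_{I_k}\norm{y-\I y}\le2\omega_k(y),\qquad \omega_k(\I y)\le\omega_k(y),\qquad\norm{\Delta_\delta y(k\delta)}\le4\omega_k(y).
\end{equation}
Put $g=u(\cdot+\delta)-u$. Let $S$ be the finite set of $j$ for which exactly one of $u(j\delta)$ and $u((j+1)\delta)$ is positive. If neither $k-1$ nor $k$ lies in $S$, then $(\I u)^+$ equals $\I u$ or $0$ on $I_k$, so $\omega_k(u^+)\le3\omega_k(u)$. If $j\in S\cap\{k-1,k\}$, then $\I u$ has a zero in $I_k$, and \eqref{eq:interp} gives
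\[
\omega_k(u^+)\le\sup_{I_k}|u|\le|g((k-1)\delta)|+|g(k\delta)|+2\omega_k(u)\le2|g(j\delta)|+6\omega_k(u).
\]
The numbers $g(j\delta)$, $j\in S$, alternate in sign, and $g$ has compact support. Hence $\sum_{j\in S}g(j\delta)^2\le V_2(g)^2$, where $V_2(g)^2$ is the supremum of $\sum_i|g(s_{i+1})-g(s_i)|^2$ over increasing sequences. Therefore
\begin{equation}\label{eq:V2}
[u^+]_\delta\le6[u]_\delta+C\delta^{1/2}V_2(g).
\end{equation}
The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ shows that $V_2(f)^2\le4\norm f_{L_2}\norm{f'}_{L_2}$ for real $f\in H^1(\R)$. Split $g=\sum_{i\in\mathbb Z}g_i$ into the frequency bands $2^i\le|\xi|<2^{i+1}$. The series converges uniformly because $\widehat g\in L_1$. Since $|\widehat g|\le\min(\delta,2/|\xi|)\,|\widehat{u'}|$,
\[
V_2(g_i)\le C\,2^{i(1/2-\eta)}\min(\delta,2^{-i})\,\epsilon_i,\qquad\text{where }\sum_i\epsilon_i^2=|u|_\eta^2 .
\]
Moreover, $\sum_i2^{i(1-2\eta)}\min(\delta,2^{-i})^2\le C\delta^{1+2\eta}/(1-2\eta)$. The triangle and Cauchy--Schwarz inequalities give $V_2(g)\le C\kappa^{1/2}\delta^{1/2+\eta}|u|_\eta$. Insert this and \eqref{eq:osc} into \eqref{eq:V2}.

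(iv) The quadrature rule is exact for affine functions, so $|Q_n(f)|\le C\delta^2\TV(f')$ for scalar $f$. The scalar case of (i) and \eqref{eq:comp} give the first bound. Applying it to $\I y$ and using \eqref{eq:interp},
\[
\norm{Q_n((\I y)^+)}\le C\delta\sum_k\norm{\Delta_\delta y(k\delta)}\le C\delta\sum_k\omega_k(y).
\]
Every time step lies in some $I_k$, the steps inside $I_k$ have total length at most $2\delta$, and $\norm{y^+-(\I y)^+}\le2\omega_k(y)$ on $I_k$. So $Q_n(y^+-(\I y)^+)$ obeys the same bound. At most $C/\delta$ of the $\omega_k(y)$ are nonzero, whence $\delta\sum_k\omega_k(y)\le C[y]_\delta$.
\end{proof}

\subsubsection{Error estimate for the flow}
\begin{theorem}\label{thm:flow}
For $\vf\in\mathfrak N_\ell(L_v)$, any $\z_0$, and any grid satisfying \eqref{eq:step},
\[
\sup_{t\in[0,1]}\norm{\mathcal F_t(\z_0)-\widehat{\mathcal F}_t(\z_0)}\le CV(\z_0)\min\big\{\Theta_\ell(\delta),\ \sqrt{m_1\cdots m_{\ell-1}}\;\delta^2\big\}.
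\]
\end{theorem}
\begin{proof}
Write $V=V(\z_0)$. Both entries of the minimum are at least $\delta^2$, so by Lemma \ref{lem:RK} it suffices to bound $Q_n(\vf\circ x)$. Continue $x$ along its tangents and multiply $x-x(0)$ by a fixed cutoff. This extends $x$ to a curve in $\X$ with $\TV(x')\le CV$. We keep this curve fixed and use no other property of it.

Interpolate $\sigma_k$ linearly at finitely many equidistant points $s_i$, with a constant continuation to the left and an affine one to the right. The result has the form $\gamma_0+\sum_{i\ge1}\gamma_i(\cdot-s_i)^+$. Its slopes are averages of $\sigma_k'$, so $\sum_{i\ge1}|\gamma_i|\le\norm{\sigma_k}_*$. Such interpolants converge locally uniformly, and $Q_n$ is continuous in the supremum norm. We may therefore assume that $\sigma_k$ has this form. By the triangle inequality, Theorem \ref{thm:trunc} and Lemma \ref{lem:layer} then hold with $\sigma_k(y)$ in place of $y^+$ and an extra factor $\norm{\sigma_k}_*$.

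Let $y^{(1)}=A_1x$ and $y^{(k+1)}=A_{k+1}\sigma_k(y^{(k)})$, so that $y^{(\ell+1)}=\vf\circ x$. Put $P_k=\prod_{i\le k}\norm{W_i}\prod_{i<k}\norm{\sigma_i}_*$. Part (i) of the lemma gives $\TV((y^{(\ell)})')\le CVP_\ell\sqrt{m_1\cdots m_{\ell-1}}$. With (iv), this proves the second bound, which is also the first when $\ell=1$.

For $\ell\ge2$, part (ii) gives
\[
[y^{(2)}]_\delta\le CVP_2\,\delta^{3/2},\qquad |y^{(2)}|_\eta\le CVP_2\,\kappa^{1/2}.
\]
For $\ell\ge3$, apply Theorem \ref{thm:trunc} componentwise $\ell-3$ times, and then (iii):
\[
|y^{(\ell-1)}|_\eta\le CVP_{\ell-1}\,\kappa^{\ell-5/2},\qquad [y^{(\ell)}]_\delta\le CVP_\ell\,\kappa^{\ell-2}\delta^{1+\eta}.
\]
The constant is independent of $\eta$ and $\ell$. Thus $[y^{(\ell)}]_\delta\le CVP_\ell\Theta_\ell(\delta)$ for all $\ell\ge2$. Part (iv) and $P_{\ell+1}\le L_v$ finish the proof.
\end{proof}

Smoother activations give higher orders for each fixed network. The proof is in Appendix \ref{app:smooth}.

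\begin{theorem}\label{thm:smooth}
Fix $\vf\in\mathfrak N_\ell(L_v)$ and $r\in\{1,2,3\}$. If each distributional derivative $\sigma_k^{(r)}$ is a function of locally bounded variation, the error in Theorem \ref{thm:flow} is $\mathcal O(\delta^{\min(r+1,q)})$, uniformly for $\z_0$ in bounded sets.
\end{theorem}

\section{RONOM error estimates}
We first show that $\Theta_\ell$ limits every solver that only evaluates the field. The upper and lower bounds are then combined into the estimate for the full operator.

\subsection{A lower error estimate}
The plan is the usual one in information-based complexity \cite{Novak}: find a field that vanishes at all sampled times and has a large integral. The difficulty is to build it within the norm constraint, without losing a constant factor per layer.

Let $p_k$ be the $k$-fold convolution of the hyperbolic secant density $p_1(x)=1/(2\pi\cosh(x/2))$. It is smooth, even, and log-concave. Euler's beta integral gives
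\begin{equation}\label{eq:mgf}
\int_\R e^{\eta x}p_k(x)\dint x=\cos(\pi\eta)^{-k},\qquad|\eta|<1/2 .
\end{equation}
Define $\psi_k(t)=t^{-1/2}p_k(\log t)$ for $t>0$ and $\psi_k(t)=0$ otherwise. Then $\psi_k\in L_2(\R)$, and the substitution $r=te^w$ shows that, for $t>0$,
\begin{equation}\label{eq:Carleman}
\psi_1(t)=\frac1{\pi(1+t)},\qquad\psi_{k+1}(t)=\frac1\pi\int_0^\infty\frac{\psi_k(r)}{t+r}\dint r .
\end{equation}
This is the classical convolution form of the Carleman operator.

A curve from $[0,1]$ to a real Hilbert space $H$ is called \emph{$k$-reachable} if it is a uniform limit of ReLU networks with input $t$, with $k$ finite hidden layers, and with all linear parts of norm at most one, the last of them mapping into $H$. Affine contractions preserve $k$-reachability.

If $y$ is $k$-reachable in $L_2(\R)$, then $y^+$ is $(k+1)$-reachable. Indeed, let $\iota\colon\R^m\to L_2(\R)$ send the standard basis to normalized indicators of disjoint intervals. Since $y([0,1])$ is compact, the intervals can be chosen so that $\iota\iota^*y$ is uniformly as close to $y$ as we wish, and $(\iota\iota^*y)^+=\iota\big((\iota^*y)^+\big)$.

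\begin{lemma}\label{lem:reach}
For every $k\ge1$, the curve $\Psi_k(t)(\tau):=2^{-1/2}\int_0^t\psi_k(r-\tau)\dint r$ is $k$-reachable in $L_2(\R,\mathrm d\tau)$.
\end{lemma}
\begin{proof}
The curve $y(t)(\tau)=2^{-1/2}(t-\tau^+)\mathbf 1_{(-1,1)}(\tau)$ is affine with unit speed, so $y^+$ is $1$-reachable. The measure $\mathrm d\psi_1$ has total variation $2/\pi$, and $\norm{\psi_1}_{L_2}=1/\pi$. Hence the operator
\[
(Af)(\tau):=\psi_1(-\tau)\int_{-1}^0f+\int_\R(\mathbf 1_{(0,1)}f)(\tau+r)\dint\psi_1(r)
\]
has norm at most $3/\pi<1$. It maps $\sqrt2\,(y^+)'(t)=\mathbf 1_{(-1,t)}$ to $\psi_1(t-\cdot)$. As $y^+(0)=0$, we get $Ay^+=\Psi_1$.

For the induction step, let
\[
\chi(t):=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\psi_k(r)}{t+r}\dint r
\]
be the Hilbert transform of $\psi_k(-\cdot)$. Then $|\widehat\chi|=|\widehat\psi_k|$. So there is a unitary Fourier multiplier $U$ on real $L_2(\R)$ with $U\psi_k(r-\cdot)=\chi(r-\cdot)$ for all $r$. By \eqref{eq:Carleman}, $\chi=\psi_{k+1}$ on $(0,\infty)$. For $x<0$, the substitution $r=e^{x+w}$ gives
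\[
\chi(-e^x)=\frac{e^{-x/2}}{2\pi}\int_0^\infty\frac{p_k(x+w)-p_k(x-w)}{\sinh(w/2)}\dint w\ge0,
\]
because $p_k$ is even and decreases on $(0,\infty)$. Thus $\chi\ge0$ almost everywhere on $(-1,\infty)$.

Take the bias $b(\tau)=-2^{-1/2}\mathbf 1_{[0,1]}(\tau)\int_0^\tau\chi(r-\tau)\dint r$. We claim that
\[
\Psi_{k+1}(t)=\big(\mathbf 1_{\{\tau\le1\}}U\Psi_k(t)+b\big)^+,\qquad0\le t\le1 .
\]
For $\tau<0$, the expression in brackets already equals $\Psi_{k+1}(t)(\tau)\ge0$. For $\tau>1$, both sides vanish. For $0\le\tau\le1$, the bracket is $2^{-1/2}\int_\tau^t\chi(r-\tau)\dint r$. This equals $\Psi_{k+1}(t)(\tau)$ if $t\ge\tau$. It is nonpositive if $t<\tau$, in which case $\Psi_{k+1}(t)(\tau)=0$. This proves the claim and completes the induction.
\end{proof}

An \emph{$N$-point solver} is any deterministic rule that approximates $\z(1)$ from $\z_0$ and at most $N$ values of $\vf$ in $\R^{d_z}\times[0,1]$. Each evaluation point may depend on the earlier values.

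\begin{theorem}\label{thm:lower}
Let $\ell,N\ge1$, $d_z=1$, and $\z_0=0$. For every $N$-point solver there is a ReLU network $\vf\in\mathfrak N_\ell(L_v)$ with $V(\z_0)=1$ on which the error at time $1$ is at least
\begin{equation}\label{eq:lower}
\frac{c\,L_v\,\Theta_\ell(1/N)}{\min\{\sqrt\ell,\log(2N)\}} .
\end{equation}
\end{theorem}
\begin{proof}
Run the solver on the zero field. Put $h=1/(2N)$ and $J=\log(1/h)$. Among the $2N$ open cells of the grid $h\mathbb Z$ in $[0,1]$, choose $N$ cells $(s_i,s_i+h)$ that contain no sampled time.

Suppose that $f\ge0$ is a ReLU network with $\ell$ hidden layers and weight norms at most one, which vanishes on $[0,1]$ outside these cells. The solver returns the same value for the two fields $\pm L_vf(t)$, so it errs by at least $L_v\int_0^1f$ on one of them. Since $\Theta_\ell(h)\ge\Theta_\ell(1/N)/4$, it suffices to find such an $f$ with $\int_0^1f\ge c\,\Theta_\ell(h)/\min\{\sqrt\ell,J\}$.

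For $\ell=1$, take
\[
f(t)=\frac1{4N}\sum_i\big((t-s_i)^+-2(t-s_i-h/2)^++(t-s_i-h)^+\big).
\]
The absolute values of the coefficients sum to one. Giving each layer their square roots produces weights of norm one, and $\int_0^1f=h^2/16$. From now on let $\ell\ge2$, $k=\ell-1$, and $\psi=\psi_k$.

\paragraph{Extracting bumps.}
By \eqref{eq:Carleman}, $\psi$ is a positive mixture of the functions $1/(t+r)$, $r>0$. So on $(0,\infty)$ it decreases, $t\psi(t)$ increases, and $\psi(t)=\int_0^\infty e^{-rt}\dint\nu(r)$ for a measure $\nu\ge0$. Since $1+x^2\le e^x$ for $x\ge0$,
\[
|\widehat\psi(\xi)|\ge|\operatorname{Im}\widehat\psi(\xi)|=\int\frac{|\xi|}{r^2+\xi^2}\dint\nu(r)\ge\frac{\psi(1/|\xi|)}{|\xi|}\ge h\psi(h)\min\Big(1,\frac1{h|\xi|}\Big)
\]
almost everywhere. (Compute first with $e^{-\epsilon t}\psi(t)$ and let $\epsilon\to0$.)

Fix $0\le\theta\in C_c^\infty(0,1)$ with integral one, and let $\theta_i(t)=\theta((t-s_i)/h)$. Define real functions $g_i\in L_2(\R)$ by $\widehat g_i=\widehat{\theta_i'}/\widehat\psi$. Then $\psi*g_i=\theta_i'$, so $\langle\Psi_k(t),g_i\rangle=2^{-1/2}\theta_i(t)$. For $\gamma\in\R^N$ and $B=\sum_i\gamma_i\theta_i$, disjointness of the supports gives
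\[
\Big\|\sum_i\gamma_ig_i\Big\|_{L_2}^2\le\frac{\norm{B'}_{L_2}^2+h^2\norm{B''}_{L_2}^2}{h^2\psi(h)^2}=\frac{\norm{\theta'}_{L_2}^2+\norm{\theta''}_{L_2}^2}{h^3\psi(h)^2}\,\norm\gamma^2 .
\]
By duality and Lemma \ref{lem:reach}, the curve $y(t)=(a\theta_i(t))_{i=1}^N$ is $k$-reachable in $\R^N$ for
\[
a=c\,h^{3/2}\psi(h)=c\,h\,p_k(J).
\]

\paragraph{Adding the bumps with the last layer.}
Let the rows of $\Sigma\in\R^{2^N\times N}$ be all sign vectors, multiplied by $2^{-N/2}$. Then $\Sigma$ is an isometry. At most one $\theta_i(t)$ is nonzero at each time, so
\[
2^{-N/2}\sum_j(\Sigma y(t))_j^+=\frac a2\sum_i\theta_i(t),
\]
and the right side has integral $a/4$. Choose a network $G$ with $k$ hidden layers and weight norms at most one such that $\norm{G-\Sigma y}\le\epsilon$ on $[0,1]$. Put $f=2^{-N/2}\sum_j(G_j-\epsilon)^+$. This network has $\ell$ hidden layers and weight norms at most one, and it vanishes wherever $y$ does. For small $\epsilon$ we have $\int_0^1f\ge a/8$.

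\paragraph{Estimating the amplitude.}
Choose $\eta\in(0,1/2)$ with $k\pi\tan(\pi\eta)=J$. By \eqref{eq:mgf}, $e^{\eta x}p_k(x)\cos(\pi\eta)^k$ is a log-concave probability density with mean $J$ and standard deviation $\pi\sqrt k/\cos(\pi\eta)$. A log-concave density on $\R$ with standard deviation $\varsigma$ is at least $1/(8\varsigma)$ at its mean \cite[Lemma 5.5]{LV}. Therefore
\[
h\,p_k(J)\ge\frac{h^{1+\eta}\cos(\pi\eta)^{-(k-1)}}{8\pi\sqrt k}\ge\frac{\Theta_\ell(h)}{8\pi\sqrt\ell}.
\]
This proves the theorem for $\ell\le\ell_0:=2+\lceil J^2\rceil$, since $\sqrt{\ell_0}\le3J$.

For $\ell>\ell_0$, use the network of depth $\ell_0$ and append layers through $f=f^+$. From $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ we obtain
\[
\Theta_{\ell_0}(h)\ge h\inf_\eta e^{-\eta J+\pi^2\eta^2J^2/2}\ge h/2\ge\Theta_\ell(h)/2,
\]
which gives the claim in this case too.
\end{proof}

\subsection{Discretization error estimate}
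\begin{theorem}[Optimal discretization error estimate for RONOM]\label{thm:main}
Let $\mathcal E_\varphi$ be $L_{\mathcal E_\varphi}$-Lipschitz, let $D$ be $L_D$-Lipschitz into $\U$, and let $\vf\in\mathfrak N_\ell(L_v)$. Define $\widehat{\mathcal F}_t$ as in Section \ref{sec:flow}.
\begin{enumerate}
\item[(a)] For all inputs and all $t\in[0,1]$,
\[
\norm{\mathcal K^\dagger(u_0,t)-\widehat{\mathcal K}^\dagger(U_0,t)}_\U\le L_D\,e^{L_vt}L_{\mathcal E_\varphi}\,e_{\rm enc}+L_D\,e_{\rm time},
\]
where $e_{\rm enc}$ is given by \eqref{eq:enc} and
\[
e_{\rm time}\le C\,V(\widehat E(U_0))\min\big\{\Theta_\ell(\delta),\ \sqrt{m_1\cdots m_{\ell-1}}\;\delta^2\big\}.
\]
The constant $C$ depends only on $L_v$ and the Runge--Kutta coefficients.
\item[(b)] If all $\sigma_k^{(r)}$ have locally bounded variation for some $r\in\{1,2,3\}$, then also $e_{\rm time}=\mathcal O(\delta^{\min(r+1,q)})$, with a constant depending on the network, the method, and a bound for $\widehat E(U_0)$.
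\item[(c)] If $\widehat{\mathcal F}_1$ is replaced by any $N$-point solver, there is a model with a ReLU field in $\mathfrak N_\ell(L_v)$, with $E=\widehat E$, and with $L_D=V(\widehat E(U_0))=1$, whose error at $t=1$ is at least \eqref{eq:lower}.
\end{enumerate}
\end{theorem}
\begin{proof}
We split the error as in \cite{DYB}. Put $\z_0=\widehat E(U_0)$ and $e_{\rm time}=\sup_t\norm{\mathcal F_t(\z_0)-\widehat{\mathcal F}_t(\z_0)}$. The flow $\mathcal F_t$ is $e^{L_vt}$-Lipschitz, so the error is at most
\[
L_D\big(e^{L_vt}\norm{E(u_0)-\z_0}+e_{\rm time}\big),\qquad\text{and}\qquad\norm{E(u_0)-\z_0}\le L_{\mathcal E_\varphi}e_{\rm enc}.
\]
Theorems \ref{thm:flow} and \ref{thm:smooth} give (a) and (b). For (c), take $\mathcal E_\varphi=0$, the field from Theorem \ref{thm:lower}, and $D(z)=zg$ with $\norm g_\U=1$.
\end{proof}

\begin{remark}[Dependence on depth]
Let $J=\log(1/\delta)$ and $k=\ell-2\ge1$. The infimum in \eqref{eq:Theta} is attained at $\tan(\pi\eta)=J/(\pi k)$, so
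\[
\Theta_\ell(\delta)=\delta^{\,1+\frac1\pi\arctan\frac J{\pi k}}\Big(1+\frac{J^2}{\pi^2k^2}\Big)^{k/2}.
\]
An explicit method on a uniform grid uses $N\asymp1/\delta$ evaluations. Parts (a) and (c) therefore determine the optimal worst-case time error as $\delta\to0$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
\textbf{Hidden layers}&\textbf{Optimal error}\\ \hline
$\ell=1$&$\asymp\delta^2$\\
$\ell\ge2$ fixed&$\asymp\delta^{3/2}\log^{\ell-2}(1/\delta)$\\
$\ell/J\to0$, $\ell\ge2$&$\delta^{3/2+o(1)}$\\
$\ell/J\to\beta\in(0,\infty)$&$\delta^{\alpha+o(1)}$, \ $\alpha=1+\frac1\pi\arctan\frac1{\pi\beta}-\frac\beta2\log\big(1+\frac1{\pi^2\beta^2}\big)$\\
$\ell/J\to\infty$&$\delta^{1+o(1)}$\\ \hline
\end{tabular}
\end{center}
A second-order method on a uniform grid attains every row.
\end{remark}

\begin{remark}[Comparison with the original estimate]
For $r=3$, part (b) gives the order $\min(4,q)$ of \cite{DYB}, with the convergence of the solver now proved. It gives order two for ReLU and order $\min(3,q)$ for the standard ELU. The constant in a fourth-order estimate cannot be uniform over $\mathfrak N_\ell(L_v)$, even for smooth activations. Indeed, softplus satisfies $\sigma(Ry)/R\to y^+$ uniformly as $R\to\infty$, and this rescaling leaves the product of the weight norms unchanged. For a fixed Runge--Kutta method and grid, the lower bound thus passes to softplus networks.
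\end{remark}

\begin{remark}[The constant in Theorem \ref{thm:trunc} is best possible]
For $\eta=0$, take $u\ge0$. Suppose that a constant $\kappa'<\kappa$ were valid for some $\eta\in(0,1/2)$. The proof of Theorem \ref{thm:flow} would then bound the error of Heun's method with $N$ evaluations by a multiple of $N^{-1-\eta}(\kappa')^{\ell}$, uniformly in $\ell\ge3$. For $N=\lceil e^{\pi(\ell-2)\tan(\pi\eta)}\rceil$ we have $\Theta_\ell(1/N)\asymp N^{-1-\eta}\kappa^{\ell-2}$. This contradicts Theorem \ref{thm:lower} as $\ell\to\infty$.
\end{remark}

\section{Conclusion}
The discretization error estimate for RONOM extends to nonsmooth latent networks, with a time term that is controlled by the norms of the layers at any width and latent dimension. One explicit function, $\Theta_\ell(\delta)$, describes this term. It gives the optimal error up to constants at each fixed depth, and the optimal exponent however the depth grows. The upper bound comes from the sharp truncation inequality, and the lower bound from layers that iterate the Carleman operator.

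\section{Future work}
For growing depth, the two bounds differ by the factor $\min\{\sqrt\ell,\log(2N)\}$, which we have not removed. The lower bound uses very wide networks, and we do not claim that the width factor in Theorem \ref{thm:main}(a) is optimal. It also does not cover randomized solvers or solvers that inspect the weights. Latent fields with attention or normalization layers would need further single-layer estimates.

\appendix
\section{Proof of Theorem \ref{thm:trunc}}\label{app:trunc}
For $\eta=0$ the claim follows from $|(u^+)'|\le|u'|$. Let $s=1+\eta\in(1,3/2)$ and $H_s=\Gamma(s+\frac12)^2/\pi$, and write $\langle\cdot,\cdot\rangle_\eta$ for the inner product belonging to $|\cdot|_\eta$. We use the following result of Musina and Nazarov \cite[Theorem 1]{MN}, with their constant rewritten by the duplication and reflection formulas. If $f,g\in H^s(\R)$ are nonnegative and $fg=0$, then
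\begin{equation}\label{eq:MN}
\langle f,g\rangle_\eta=\frac{\Gamma(2s+1)\sin(\pi\eta)}\pi\iint\frac{f(x)g(y)}{|x-y|^{1+2s}}\dint x\dint y\ \ge0 .
\end{equation}
We also need a Hardy inequality on intervals. Its half-line form is classical \cite[Theorem 329]{HLP}. The transfer to an interval by a M\"obius map follows the approach of Loss and Sloane \cite{LS} for orders below one.

\begin{lemma}\label{lem:Hardy}
Let $f\in H^s(\R)$ be real and supported in $[a,b]$, and let $\rho(x)=\big(\frac1{x-a}+\frac1{b-x}\big)^{-1}$. Then $|f|_\eta^2\ge H_s\int_a^bf^2\rho^{-2s}$.
\end{lemma}
\begin{proof}
By scaling, take $[a,b]=[0,1]$. By shrinking the support, mollification, and Fatou's lemma, take $f\in C_c^\infty(0,1)$.

First let $g\in C_c^\infty(0,\infty)$, and let $\varphi$ be its Riemann--Liouville derivative of order $s$. Then $\varphi$ vanishes on $(-\infty,0]$, $|\widehat\varphi|=|\xi|^s|\widehat g|$, and
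\[
y^{-s}g(y)=\frac1{\Gamma(s)}\int_0^1(1-r)^{s-1}\varphi(ry)\dint r .
\]
Minkowski's inequality gives
\begin{equation}\label{eq:half}
\norm{y^{-s}g}_{L_2}\le\frac{\norm\varphi_{L_2}}{\Gamma(s)}\int_0^1(1-r)^{s-1}r^{-1/2}\dint r=H_s^{-1/2}|g|_\eta .
\end{equation}
Now put $\mu(y)=y/(1+y)$ and $f_\zeta(y)=\mu'(y)^{1/2-\zeta}f(\mu(y))$ for $y>0$, extended by zero. Define
\[
B_\zeta(g)=\frac1{2\pi}\int|\xi|^{2\zeta}\,\widehat g(\xi)\,\widehat g(-\xi)\dint\xi .
\]
Both $B_\zeta(f_\zeta)$ and $B_\zeta(f)$ are holomorphic for $\operatorname{Re}\zeta>-1/2$. For $-1/2<\zeta<0$, the Riesz potential formula shows that $B_\zeta(g)$ equals $\iint g(x)g(y)|x-y|^{-1-2\zeta}\dint x\dint y$ times a constant depending only on $\zeta$. The identity $|\mu(x)-\mu(y)|^2=\mu'(x)\mu'(y)|x-y|^2$ then gives $B_\zeta(f_\zeta)=B_\zeta(f)$. By analytic continuation, $|f_s|_\eta=|f|_\eta$.

Finally, $y\mu'(y)=\rho(\mu(y))$, so $\int_0^\infty f_s^2y^{-2s}=\int_0^1f^2\rho^{-2s}$. Apply \eqref{eq:half} to $f_s$.
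\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
First let $u$ be continuous, compactly supported, and piecewise linear with finitely many pieces. The set $O=\{u\ne0\}$ is a finite union of bounded open intervals. Define $\rho$ on each of them as in Lemma \ref{lem:Hardy}. Split $u^+$ and $u^-=(-u)^+$ into their restrictions to these intervals. By \eqref{eq:MN} the cross terms are nonnegative, so
\begin{equation}\label{eq:H}
|u^\pm|_\eta^2\ge H_s\int_O(u^\pm)^2\rho^{-2s}.
\end{equation}
Put $w=\rho^{s-1/2}$, and let $x$ lie in the component $(a,b)$ of $O$. For $y\in O$ we have $\rho(y)\le y-b$ if $y>b$, and $\rho(y)\le a-y$ if $y<a$. The beta integral and $s+\frac12\ge1$ give
\[
\int_{O\setminus(a,b)}\frac{w(y)\dint y}{|x-y|^{1+2s}}\le\frac{\pi H_s}{\Gamma(2s+1)}\big((x-a)^{-s-1/2}+(b-x)^{-s-1/2}\big)\le\frac{\pi H_s}{\Gamma(2s+1)}\,w(x)\rho(x)^{-2s}.
\]
In \eqref{eq:MN}, write $u^+(x)u^-(y)$ as the product of $u^+(x)\sqrt{w(y)/w(x)}$ and $u^-(y)\sqrt{w(x)/w(y)}$. Apply Cauchy--Schwarz on $\{u>0\}\times\{u<0\}$, then the last estimate, and then \eqref{eq:H}:
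\[
\langle u^+,u^-\rangle_\eta\le\sin(\pi\eta)\,H_s\,\norm{\rho^{-s}u^+}_{L_2(O)}\norm{\rho^{-s}u^-}_{L_2(O)}\le\sin(\pi\eta)\,|u^+|_\eta|u^-|_\eta .
\]
Consequently,
\[
|u|_\eta^2\ge|u^+|_\eta^2-2\sin(\pi\eta)|u^+|_\eta|u^-|_\eta+|u^-|_\eta^2\ge\cos^2(\pi\eta)\,|u^+|_\eta^2 .
\]

Since $s<3/2$, such functions are dense in $H^s(\R)$. If $u_n\to u$ in $H^s$, then $u_n^+\to u^+$ in $L_2$, and Fatou's lemma on the Fourier side extends the inequality to $H^s(\R)$.

Finally, let $u\in\X$ have $|u|_\eta<\infty$ and the value $\gamma$ outside $[-1,2]$. Take $0\le\vartheta\in C_c^\infty(\R)$ equal to one on $[-2,2]$, and put $u_R=u-\gamma+\gamma\vartheta(\cdot/R)\in H^s(\R)$ for $R\ge1$. Then $u_R^+=u^+-\gamma^++\gamma^+\vartheta(\cdot/R)$ and $|\vartheta(\cdot/R)|_\eta=R^{-1/2-\eta}|\vartheta|_\eta$. Let $R\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Lowering $r$ if necessary, assume $q\ge r+1$. The case $r=1$ follows from Theorem \ref{thm:flow}, so let $r\in\{2,3\}$.

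Mollify the activations. The field stays in $\mathfrak N_\ell(L_v)$, and on a fixed grid the exact and computed solutions converge as the mollification is removed. All arguments of the activations remain in a fixed compact interval. On it, the norms $\norm{\sigma_k}_{C^r}$ and $\norm{\sigma_k^{(r+1)}}_{L_1}$ stay bounded. It therefore suffices to bound the three terms of \eqref{eq:three} for smooth activations, using only these norms. The curve $x$ is bounded in $C^{r+1}$, which settles the third term with $p=r+1$.

For the first term, let a scalar function $u$ be bounded in $W^{r+1,1}(0,1)$. In Fa\`a di Bruno's formula for $(\sigma\circ u)^{(r+1)}$, every term is bounded in $L_1$, except possibly $\sigma^{(r+1)}(u)(u')^{r+1}$. Following Bourdaud \cite{Bourdaud}, let $\Lambda(y)=\int_0^y|\sigma^{(r+1)}|$. Then
\[
\int_0^1|\sigma^{(r+1)}(u)|(u')^2=\big[\Lambda(u)u'\big]_0^1-\int_0^1\Lambda(u)u''
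\]
is bounded, and so is the remaining term. By induction over the layers, $\vf\circ x$ is bounded in $W^{r+1,1}$. The quadrature rule is exact for degree $r$, so $Q_n(\vf\circ x)=\mathcal O(\delta^{r+1})$.

For the second term, fix $t=t_i$ and regard the stages $Y_j$ as functions of $h\in[0,h_i]$. By \eqref{eq:step} and the implicit function theorem, they are bounded in $C^r$. The function
\[
\frac{Y_j-x(t+c_jh)}h=\sum_ka_{jk}F(Y_k)-c_j\int_0^1x'(t+\tau c_jh)\dint\tau
\]
is bounded in $C^r$ and vanishes at $h=0$. Hence $g_j:=(Y_j-x(t+c_jh))/h^2$ is bounded in $C^{r-1}$, and so is
\[
\frac{R(t,h)}{h^2}=\sum_jb_j\int_0^1F'\big(x(t+c_jh)+\tau h^2g_j\big)\,g_j\dint\tau .
\]
Now $hR(t,h)$ is the difference between the local errors of the quadrature rule and of the Runge--Kutta method. For a smooth field both vanish to order $r+2$ at $h=0$. Thus the derivatives of $R(t,h)/h^2$ of order below $r-1$ vanish at $h=0$. Taylor's theorem gives $R(t,h)=\mathcal O(h^{r+1})$, with a constant depending only on the $C^{r-1}$ bound. \qed

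\end{document}
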